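# A Pontryagin Maximum Principle without a Range Condition for Bounded, State-Constrained Volterra Processes on an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for strong local minima of infinite horizon problems governed by Volterra integral equations, with state and endpoint constraints. The processes are bounded, the data are smooth in the supremum norm, and the kernel satisfies a local compactness condition that cannot be omitted. No stability, closed range, finite codimension or controllability is assumed. The multipliers are measures on the Stone–Čech compactification of the half-line and may be concentrated at infinity.

The theorem contains Tauchnitz's infinite horizon principle. For differential equations with bounded, uniformly continuous data and an integrable weight, we drop his integrability conditions on the dynamics and obtain an alternative: the classical conditions hold with an integrable adjoint, or a limit of time shifts is abnormal. For integrable convolution kernels and convergent processes, a finite-dimensional test decides whether multipliers at infinity exist.

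## Introduction

Since Ramsey's study of optimal saving [16], planning problems without a natural final date have been posed on $\mathbb R_+=[0,\infty)$. With an integrable weight $\omega$ they take the form

$$
\left.\begin{aligned}
&\int_0^\infty\omega(t)f(t,x(t),u(t))\,dt\to\inf,\qquad \dot x(t)=\varphi(t,x(t),u(t)),\\
&h_0(x(0))=0,\quad \lim_{t\to\infty}h_1(t,x(t))=0,\quad u(t)\in U,\quad g_j(t,x(t))\le0 .
\end{aligned}\right\}\tag{1}
$$

Tauchnitz ([20, Chapter 4], [21, Theorem 2.7]) proved a complete maximum principle for bounded strong local minima $(x_*,u_*)$ of (1). With $A(t)=\varphi_x(t,x_*(t),u_*(t))$, he assumes

$$\int_0^\infty|\dot x_*|\,dt<\infty,\qquad\int_0^\infty|A|\,dt<\infty. \tag{2}$$

He also assumes that for each $\delta>0$ there is a $T$ with

$$\int_T^\infty|\varphi(t,y,u_*)-\varphi(t,y',u_*)-A(y-y')|\,dt\le\delta\|y-y'\|_\infty \tag{3}$$

for all Lipschitz functions $y,y'$ in a fixed tube about $x_*$. These conditions exclude every system $\dot x=Ax+Bu$ with constant $A\ne0$. Volterra equations, which describe systems with memory, are treated separately in [20, Chapter 5], on a compact interval.

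Both proofs use an extremal principle of Ioffe and Tikhomirov [11], which requires the range of the linearized equation to have finite codimension. In the bounded functions on $\mathbb R_+$ this fails already for a critical renewal equation. We show that no such condition is needed for equations

$$x(t)=a(t)+D(t)\xi+\int_0^t\varphi(t,s,x(s),u(s))\,ds,\qquad t\in\mathbb R_+,$$

under the smoothness and local compactness assumptions of Section 1. The single point $t=\infty$ of [20] must then be replaced by the Stone–Čech remainder of $\mathbb R_+$. A multiplier concentrated there gives no information about finite times. We therefore also describe such multipliers concretely, for convolution equations near a rest point and for problem (1).

For differential equations without state constraints, Halkin [9] obtained the adjoint equation and the maximum condition, and transversality is studied in [1, 12]. State constraints are treated by Brodskii [5] for weak minima, by Seierstad [18] under asymptotic conditions on the data, and by Basco, Cannarsa and Frankowska [2] under an inward pointing condition. The principles for state-constrained Volterra equations in [4, 7, 15] concern finite horizons. Hamaguchi [10] treats an infinite horizon with a sufficiently large discount rate and no state constraints. Multipliers with a part at infinity are familiar in discrete time [3, 6]. For the role of finite codimension see [13].

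Our proofs use several known ideas: needle variations based on Lyapunov's convexity theorem [11, 13], the Lyusternik–Graves iteration [8], and Schur's gliding hump [17]. The last of these takes the place of the range condition. Section 4 borrows the use of time shifts and slowly varying weights from the theory of limit operators and Wiener-type algebras [14, 19].

Section 1 states the problem and Section 2 the maximum principle. Section 3 treats fading memory. Section 4 returns to problem (1) and recovers Tauchnitz's theorem. The longer technical arguments are in the appendices.

## Important notation

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the supremum norm of a function or the total variation of a measure, and $\chi_E$ for an indicator function. The space $C_b$ consists of the bounded continuous functions on $\mathbb R_+$.

Let $\beta\mathbb R_+$ be the Stone–Čech compactification and $\Omega=\beta\mathbb R_+\setminus\mathbb R_+$. A continuous map on $\mathbb R_+$ with relatively compact range in a Banach space extends continuously to $\beta\mathbb R_+$; the extension keeps the same symbol. The dual of $C_b$ consists of the finite regular Borel measures on $\beta\mathbb R_+$, with pairing $\langle\nu,\eta\rangle$. A measure is concentrated on $\Omega$ exactly when it annihilates the functions tending to zero.

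## 1 The problem statement

We consider

$$J(x,u)=\int_0^\infty f(s,x(s),u(s))\,ds\to\inf,\tag{1.1}$$

$$x(t)=a(t)+D(t)\xi+\int_0^t\varphi(t,s,x(s),u(s))\,ds,\tag{1.2}$$

$$h(\xi,z)=0,\qquad z=\int_0^\infty\psi(s,x(s),u(s))\,ds,\tag{1.3}$$

$$u(t)\in U,\qquad g_j(t,x(t))\le0\quad(t\in\mathbb R_+,\ j=1,\dots,k).\tag{1.4}$$

The set $U\subseteq\mathbb R^m$ is nonempty and otherwise arbitrary, and $\xi,\psi,h$ are finite-dimensional. A process $(\xi,x,u)$ is *admissible* if $x\in C_b(\mathbb R_+,\mathbb R^n)$, $u$ is bounded and measurable, the Lebesgue integrals are finite, and (1.2)–(1.4) hold. An admissible process $(\xi_*,x_*,u_*)$ is a *strong local minimum* if it minimizes $J$ among the admissible processes for which $|\xi-\xi_*|+\|x-x_*\|$ is sufficiently small.

Put $\varphi=0$ for $s>t$ and $\Phi(t,s,x,u)=(\varphi,f,\psi)$. The last two components do not depend on $t$. We abbreviate

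$$\Phi_x[t,s]=\Phi_x(t,s,x_*(s),u_*(s)),\quad g_j^*(t)=g_j(t,x_*(t)),\quad G_j(t)=g_{j,x}(t,x_*(t)).$$

Fix $\gamma>0$. For $R\ge R_*:=\sup|u_*|$ let $U_R=\{u\in\overline U:|u|\le R\}$. Let $Z_R$ be the Banach space of continuous maps $Y(y,u)$ on $\{|y|\le\gamma\}\times U_R$ with continuous derivative $Y_y$, normed by $\max(|Y|+|Y_y|)$. Denote by $\Phi^t(s)$ the map $(y,u)\mapsto\Phi(t,s,x_*(s)+y,u)$. We assume:

**(A1)** For all $T,R$, the map $t\mapsto\Phi^t$ is continuous from $\mathbb R_+$ into $L_1([0,T],Z_R)$ and has relatively compact range.

**(A2)** $\sup_t\int_0^\infty|\Phi_x[t,s]|\,ds<\infty$, and
$$\varpi(r):=\sup_t\int_0^\infty\max_{|y|\le r}\big|\Phi_x(t,s,x_*(s)+y,u_*(s))-\Phi_x[t,s]\big|\,ds\to0\quad(r\to0).$$

**(A3)** $a,D\in C_b$, and $h$ is $C^1$ near $(\xi_*,z_*)$. The functions $g_j,g_{j,x}$ are bounded and continuous on the tube $|x-x_*(t)|\le\gamma$, and $g_{j,x}(t,x_*(t)+y)\to G_j(t)$ uniformly in $t$ as $y\to0$.

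By Arzelà–Ascoli, (A1) holds if the data and their $x$-derivatives are bounded and uniformly continuous for $x$ in the tube and $u\in U_R$ (with $s\le t$ in $\varphi$). It also permits singular integrable convolution kernels. Condition (A2) expresses smoothness in the supremum norm and involves only the reference control. It does exclude undiscounted quadratic state costs.

Let $\Delta\Phi(t,s,u)=\Phi(t,s,x_*(s),u)-\Phi(t,s,x_*(s),u_*(s))$. Let $d_R(t,s)$ be the $Z_R$-norm of $(y,u)\mapsto\Phi^t(s)(y,u)-\Phi^t(s)(y,u_*(s))$. A measurable $\theta:\mathbb R_+\to[0,1]$ is a *variation density* if

$$\sup_t\int_0^\infty\theta(s)d_R(t,s)\,ds<\infty\quad\text{for every }R.$$

The choices $\theta=0$ and $\theta=\chi_{[0,T]}$ are always possible. A larger density will give a stronger condition at infinity.

For $\eta\in L_\infty$, a measurable $\sigma$ with $0\le\sigma\le\theta$, and a bounded control $w$, define the elements of $C_b$

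$$\mathbf K\eta=(K\eta,K_f\eta,K_\psi\eta)=\int_0^\infty\Phi_x[\cdot,s]\eta(s)\,ds,$$

$$\mathbf b(\sigma,w)=(b,b_f,b_\psi)(\sigma,w)=\int_0^\infty\sigma(s)\Delta\Phi(\cdot,s,w(s))\,ds .$$

The derivatives $h_\xi,h_z$ are taken at $(\xi_*,z_*)$. For a number $\lambda_0$, a vector $l$ and an $\mathbb R^n$-valued measure $\nu$ on $\beta\mathbb R_+$, the Pontryagin function is

$$H(s,x,u)=\int_{\beta\mathbb R_+}\langle\varphi(\tau,s,x,u),d\nu(\tau)\rangle-\lambda_0f(s,x,u)-\langle l,h_z\psi(s,x,u)\rangle .$$

By (A1), $\Phi^\tau$ is defined for all $\tau\in\beta\mathbb R_+$, and the integral is a Bochner integral in each $L_1([0,T],Z_R)$. Thus $H$ and $H_x$ are continuous in $(x,u)$ for almost every $s$.

## 2 The Pontryagin maximum principle

### 2.1 Necessary optimality conditions

**Theorem 2.1.** *Let $(\xi_*,x_*,u_*)$ be a strong local minimum of (1.1)–(1.4) satisfying (A1)–(A3), and let $\theta$ be a variation density. Then there are a number $\lambda_0\ge0$, a vector $l$, a vector measure $\nu$ and measures $\mu_j\ge0$ on $\beta\mathbb R_+$, not all zero, with $\mu_j$ concentrated on $\{\tau:g_j^*(\tau)=0\}$, which satisfy:*

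*(a) the adjoint equation*
$$d\nu(s)=H_x(s,x_*(s),u_*(s))\,ds-\sum_jG_j(s)\,d\mu_j(s)\quad\text{on }\mathbb R_+;\tag{2.1}$$

*(b) the transversality conditions*
$$\int_{\beta\mathbb R_+}D^Td\nu=h_\xi^Tl\tag{2.2}$$
*and, for every $\eta\in C_b$,*
$$\int_\Omega\langle\eta,d\nu\rangle+\sum_j\int_\Omega\langle G_j,\eta\rangle d\mu_j=\lim_{T\to\infty}\int_\Omega\langle K(\chi_{[T,\infty)}\eta),d\nu\rangle;\tag{2.3}$$

*(c) for almost all $s$, the maximum condition*
$$H(s,x_*(s),u_*(s))=\max_{u\in U}H(s,x_*(s),u);\tag{2.4}$$

*(d) for every bounded control $w$, the maximum condition at infinity*
$$\limsup_{T\to\infty}\int_\Omega\langle b(\theta\chi_{[T,\infty)},w),d\nu\rangle\le0.\tag{2.5}$$

**Example 2.2.** Mass on $\Omega$ can be unavoidable. Minimize $-\int_0^\infty e^{-s}u\,ds$ with $U=[0,1]$ and

$$x(t)=\int_0^te^{-(t-s)}(x+x^2+u)\,ds,$$

that is, $\dot x=x^2+u$, $x(0)=0$. The zero process is the only bounded one, so it is optimal. Suppose that $\nu$ has no mass on $\Omega$. By (2.1), the function $p(s)=\int_{[s,\infty)}e^{-(t-s)}d\nu(t)$ is constant. It tends to zero, so $p=0$ and $\nu=0$. Then (2.4) forces $\lambda_0=0$. □

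### 2.2 The proof of the necessary conditions

Let $\mathcal V(\theta,R)$ be the set of measurable pairs $v=(\sigma,w)$ with $0\le\sigma\le\theta$, $w(s)\in U$ and $|w|\le R$. A *direction* is a triple $(\zeta,\eta,v)$ with $|\zeta|\le1$, $\eta\in C_b$, $\|\eta\|\le1$ and $v\in\mathcal V(\theta,R)$. The linearized problem is described by

$$\begin{aligned}
\Lambda_J&=K_f\eta+b_f(v),&\Lambda_\varphi&=\eta-D\zeta-K\eta-b(v),\\
\Lambda_h&=h_\xi\zeta+h_z(K_\psi\eta+b_\psi(v)),&\Lambda_j&=g_j^*+\langle G_j,\eta\rangle .
\end{aligned}$$

For $\pi=(\lambda_0,l,\nu,\mu_1,\dots,\mu_k)$ put

$$\mathcal L_\pi=\lambda_0\Lambda_J+\langle l,\Lambda_h\rangle+\langle\nu,\Lambda_\varphi\rangle+\sum_j\langle\mu_j,\Lambda_j\rangle .$$

Let $c>0$. We call $\pi$ a *$c$-multiplier* if its measures have compact support in $\mathbb R_+$, $\lambda_0\ge0$, $\mu_j\ge0$,

$$\lambda_0+|l|+\|\nu\|+\sum_j\|\mu_j\|=1,$$

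and $\mathcal L_\pi\ge-c$ for all directions. We call the linearization *$(c,\delta)$-covering* if for every $y\in C_b$ and every vector $y'$ with $\|y\|,|y'|\le c$ some direction satisfies

$$\|\Lambda_\varphi-y\|\le\delta,\quad|\Lambda_h-y'|\le\delta,\quad\Lambda_J\le-c+\delta,\quad\Lambda_j\le-c+\delta\ \text{ on }\mathbb R_+ .\tag{2.6}$$

If no $c$-multiplier exists, the linearization is $(c,\delta)$-covering for every $\delta>0$ (Lemma B.1). If it is $(c,c/4)$-covering, the process is not a strong local minimum (Lemma B.2). Hence, for every $N\in\mathbb N$, there is a $1/N$-multiplier $\pi_N$ with respect to

$$\mathcal V_N=\mathcal V(\max\{\theta,\chi_{[0,N]}\},R_*+N).$$

*Step 1: some weak\* cluster point of $(\pi_N)$ is nonzero.* Suppose not. By weak\* compactness, $\pi_N\to0$ weakly\*. Then $\lambda_{0,N}$, $l_N$ and $\|\mu_{j,N}\|=\langle\mu_{j,N},1\rangle$ tend to zero, so $\|\nu_N\|\to1$.

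Define $q_N(s)=\int\varphi_x[t,s]^Td\nu_N(t)$. This function is integrable, has bounded support, and satisfies

$$\langle\nu_N,K\eta\rangle=\int_0^\infty\langle q_N,\eta\rangle\,ds\qquad(\eta\in L_\infty).$$

The directions with $\zeta=0$, $\sigma=0$ give $\|\nu_N-q_N\,ds\|\to0$. Therefore $\int_0^\infty|q_N|\,ds\to1$.

For fixed $T$, the set $\{K(\chi_{[0,T]}\eta):\|\eta\|\le1\}$ is relatively compact in $C_b$ by Lemma A.2. A bounded weak\* null sequence converges uniformly on compact sets, so $\int_0^T|q_N|\,ds\to0$. We can thus choose $N_1<N_2<\cdots$ and $0=T_0<T_1<\cdots$ with $T_i\to\infty$ such that

$$\int_0^\infty|q_{N_i}|\ge\tfrac34,\qquad\int_0^{T_{i-1}}|q_{N_i}|\le\tfrac14,\qquad q_{N_i}=0\ \text{ on }[T_i,\infty).$$

On $[T_{i-1},T_i)$ put $\eta=q_{N_i}/|q_{N_i}|$, with $0/0=0$. Then $K\eta\in C_b$ and $\langle\nu_{N_i},K\eta\rangle\ge\frac12-\frac14$ for every $i$. This contradicts $\nu_N\to0$.

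*Step 2: every cluster point $\pi$ satisfies (a)–(d).* The sets $\mathcal V_N$ increase, so $\mathcal L_\pi\ge0$ for all directions with $v\in\bigcup_N\mathcal V_N$. The zero direction gives $\sum_j\langle\mu_j,g_j^*\rangle\ge0$. Since $g_j^*\le0$, this is the assertion about the supports. Varying $\zeta$ gives (2.2). Varying $\eta$ and $v$ gives

$$\langle\nu,\eta\rangle+\sum_j\langle\mu_j,\langle G_j,\eta\rangle\rangle=\langle\nu,K\eta\rangle-\lambda_0K_f\eta-\langle l,h_zK_\psi\eta\rangle,\tag{2.7}$$

$$\langle\nu,b(v)\rangle-\lambda_0b_f(v)-\langle l,h_zb_\psi(v)\rangle\le0.\tag{2.8}$$

Bochner integrals commute with bounded linear maps. Hence, for $\eta\in L_\infty$ with bounded support, the right side of (2.7) equals $\int\langle H_x(s,x_*,u_*),\eta\rangle ds$. Taking $\eta$ continuous proves (2.1). In particular, $H_x(\cdot,x_*,u_*)$ is integrable.

For general $\eta\in C_b$, split the right side of (2.7) according to $\eta=\chi_{[0,T)}\eta+\chi_{[T,\infty)}\eta$. As $T\to\infty$, the tail terms containing $f$ and $\psi$ tend to zero. So does the $\nu$-integral of $K(\chi_{[T,\infty)}\eta)$ over $\mathbb R_+$, because this function is uniformly bounded and vanishes on $[0,T]$. Subtracting (2.1), tested with $\eta$, leaves (2.3).

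In (2.8) take $\sigma=\chi_E$ with $E$ bounded, and $w\equiv u$. Then

$$\int_E[H(s,x_*,u)-H(s,x_*,u_*)]\,ds\le0.$$

Letting $u$ run through a countable dense subset of $U$ proves (2.4). Finally, take $\sigma=\theta\chi_{[T,\infty)}$. As before, all terms except the integral over $\Omega$ tend to zero, which gives (2.5). ■

**Remark 2.3.** The compactness in (A1) cannot be omitted. Let $t\mapsto\kappa(t,\cdot)$ be a continuous path in $L_1[0,1]$ which is zero for $t\le1$ and whose range is a dense subset of $\{|\kappa|\le1\}$. Put $\bar\kappa(t)=\int_0^1\kappa(t,s)ds$. Minimize $-\int_0^1u\,ds$ with $U=\{0,1\}$ and

$$x(t)=\int_0^{\min\{t,1\}}(\kappa(t,s)-\bar\kappa(t)-1)u(s)\,ds,\qquad x(t)\le\max\{1-t,0\}.$$

For $\alpha=\int_0^1u\,ds$ we have $x(1)=-\alpha$ and

$$\sup_{t\ge1}x(t)=\int_0^1|u-\alpha|\,ds-\alpha=\alpha(1-2\alpha).$$

So $0<\alpha<\frac12$ is inadmissible, and the zero process is a strong local minimum. All other assumptions hold, yet even the integral conditions (2.7), (2.8) have no nontrivial solution. Indeed, (2.7) gives $\nu=-\mu_1$. Then (2.8) with $v=(\chi_{[0,1]},1)$ gives $\langle\mu_1,\min\{t,1\}\rangle+\lambda_0\le0$. Since $\mu_1$ has no mass on $[0,1)$, all multipliers vanish. □

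## 3 Fading memory and transversality conditions

### 3.1 Boundary conditions at infinity

We say that the memory *fades* if the following holds.

**(F)** $D(t)\to0$, and for every $R$ the $(f,\psi)$-part of $\Phi^t$ belongs to $L_1(\mathbb R_+,Z_R)$. There are $\kappa\in L_1(\mathbb R_+)$ and constants $C_R$ such that the $\varphi$-part of $\Phi^t(s)$ has $Z_R$-norm at most $C_R\kappa(t-s)$ for $s\le t$.

Then $\theta\equiv1$ is a variation density. A multiplier is of *finite type* if its measures have no mass on $\Omega$. It is of *asymptotic type* if $\lambda_0=0$, $l=0$ and its measures are concentrated on $\Omega$.

**Theorem 3.1.** *Assume (A1)–(A3) and (F). Let $(\xi_*,x_*,u_*)$ be a strong local minimum merely among the admissible processes with $x(t)-x_*(t)\to0$. Then Theorem 2.1 holds with $\theta\equiv1$, and the nontrivial multiplier can be chosen of finite type or of asymptotic type.*

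In particular, one may add to the problem any condition $\lim h_1(t,x(t))=0$ with $h_1$ uniformly continuous on the tube.

**Proof.** We show that the $1/N$-multipliers still exist. Otherwise, for some $N$ and $c=1/N$, the linearization is $(c,c/8)$-covering on $\mathcal V(1,R)$ with $R=R_*+N$.

Choose $0=T_0<T_1<\cdots$ with increasing gaps such that $\int_{T_i}^\infty\kappa\le2^{-i}$ and $|D|\le2^{-i}$ on $[T_i,\infty)$ for $i\ge1$. Let $\rho$ be the piecewise linear function with $\rho(T_i)=i+1$. It is concave and unbounded, $\rho D$ is bounded, and $\rho\kappa$ is integrable. Concavity and $\rho(0)=1$ give

$$1\le\rho(t)/\rho(s)\le\rho(t-s)\qquad(s\le t).$$

For $0<\varepsilon\le1$ substitute $x=x_*+\rho^{-\varepsilon}\tilde x$ in $f$ and $\psi$. The equation for $\tilde x$ has the free term $\rho^\varepsilon D(\xi-\xi_*)$ and the kernel

$$\rho^\varepsilon(t)\big[\varphi(t,s,x_*(s)+\rho^{-\varepsilon}(s)\tilde x,u)-\varphi(t,s,x_*(s),u_*(s))\big].$$

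As state constraints we use

$$\tilde g_j=g_j^*+\rho^\varepsilon\big[g_j(t,x_*+\rho^{-\varepsilon}\tilde x)-g_j^*\big]\le0.$$

They imply the original ones, because $g_j=(1-\rho^{-\varepsilon})g_j^*+\rho^{-\varepsilon}\tilde g_j$.

The new problem satisfies (A3). Its kernel has $Z_R$-norm at most $2C_R\rho(s)(\rho\kappa)(t-s)$. So the kernel is continuous in $t$ and tends to zero in $L_1([0,T],Z_R)$ as $t\to\infty$, which gives (A1). Its derivative is bounded by $C_R(\rho\kappa)(t-s)$. Splitting the integral at $t-s=L$ gives

$$\tilde\varpi(r)\le(1+\rho(L))\varpi(r)+2C_R\int_L^\infty\rho\kappa,$$

so (A2) holds. Similarly, $\rho^{-\varepsilon}$ is a variation density for the new problem.

Compare the new linearization at $(\zeta,\eta,(\rho^{-\varepsilon}\sigma,w))$ with the old one at $(\zeta,\eta,(\sigma,w))$. The $\Lambda_j$ coincide. Since $\rho^\varepsilon-1\le\varepsilon\rho$, the two values of $\Lambda_\varphi$ differ by at most $\varepsilon(\|\rho D\|+3C_R\int\rho\kappa)$. By dominated convergence, the differences in $\Lambda_J$ and $\Lambda_h$ also tend to zero with $\varepsilon$, uniformly in the direction.

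For small $\varepsilon$ the new linearization is therefore $(c,c/4)$-covering. Lemma B.2 yields arbitrarily close admissible processes of smaller cost with $x-x_*=\rho^{-\varepsilon}\tilde x\to0$. This is a contradiction, so the $\pi_N$ exist and Section 2.2 applies.

By (F), $\varphi(\tau,\cdot)=0$ and $D(\tau)=0$ for $\tau\in\Omega$. Hence (2.1), (2.2) and (2.4) involve only $\lambda_0$, $l$ and the restrictions of the measures to $\mathbb R_+$. Conditions (2.3) and (2.5) involve only the restrictions to $\Omega$. Each part is a multiplier by itself, and one of them is nonzero. ■

### 3.2 Convolution equations near a rest point

Let $\varphi(t,s,x,u)=\Gamma(t-s)F(x,u)$, where $\Gamma\in L_1(\mathbb R_+)$ is matrix valued and $F,F_x$ are continuous on $\mathbb R^n\times\overline U$. Let $g_j=g_j(x)$ be $C^1$, and let $a,D,h,f,\psi$ satisfy their parts of (A3) and (F). Then (A1)–(A3) and (F) hold, by continuity of translation in $L_1$ and dominated convergence.

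Suppose that $(x_*(t),u_*(t))\to(x_\infty,u_\infty)$, and put

$$B=F_x(x_\infty,u_\infty),\quad W(u)=F(x_\infty,u)-F(x_\infty,u_\infty),\quad\hat\Gamma(\lambda)=\int_0^\infty e^{-\lambda t}\Gamma(t)\,dt .$$

We single out a static obstruction and a resonant one.

**(S)** There are $q\in\mathbb R^n$ and $\alpha_j\ge0$, not all zero, with $\alpha_jg_j(x_\infty)=0$ and
$$q^T(I-\hat\Gamma(0)B)+\sum_j\alpha_jg_{j,x}(x_\infty)^T=0,\qquad q^T\hat\Gamma(0)W(u)\le0\quad(u\in U).$$

**(R)** There are $\lambda\in i\mathbb R$ and $q\in\mathbb C^n\setminus\{0\}$ with
$$q^T(I-\hat\Gamma(\lambda)B)=0,\qquad q^T\hat\Gamma(\lambda)W(u)=0\quad(u\in U).$$

**Theorem 3.2.** *In this setting, a nontrivial multiplier of asymptotic type for $\theta\equiv1$ exists if and only if (S) or (R) holds. If neither holds, a minimum in the sense of Theorem 3.1 has a nontrivial multiplier of finite type. Its Pontryagin function is $H=\langle P(s),F(x,u)\rangle-\lambda_0f-\langle l,h_z\psi\rangle$, with the integrable adjoint*

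$$P(s)=\int_{[s,\infty)}\Gamma(t-s)^Td\nu(t).$$

**Proof.** Convolution with $\Gamma$ maps bounded functions tending to zero to functions tending to zero. For measures on $\Omega$, conditions (2.3) and (2.5) therefore read

$$\langle\nu,\eta-\Gamma*B\eta\rangle+\sum_j\langle\mu_j,g_{j,x}(x_\infty)^T\eta\rangle=0,\qquad\langle\nu,\Gamma*W(w)\rangle\le0.\tag{3.1}$$

Let $\mathfrak M(y)$ be the limit of $N^{-1}\int_0^Ny\,dt$ along a fixed free ultrafilter. This functional annihilates functions tending to zero. Fubini's theorem gives

$$\mathfrak M(e^{-\lambda t}\,\Gamma*y)=\hat\Gamma(\lambda)\,\mathfrak M(e^{-\lambda t}y)\qquad(y\in L_\infty,\ \lambda\in i\mathbb R).$$

Under (S), a nontrivial solution of (3.1) is $\nu=q^T\mathfrak M$, $\mu_j=\alpha_j\mathfrak M$. Under (R), take $\mu_j=0$ and let $\nu$ be a nonzero one among the real and imaginary parts of $\eta\mapsto q^T\mathfrak M(e^{-\lambda t}\eta)$.

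Conversely, let an asymptotic multiplier be given, and suppose that (S) and (R) fail. Constant $\eta$ and $w$ in (3.1) show that $q=\nu(\Omega)$ and $\alpha_j=\mu_j(\Omega)$ satisfy the relations in (S). Hence $\mu_j=0$ and $\nu(\Omega)=0$.

Let $E$ be measurable and $u\in U$. Taking $w=u$ on $E$ and $w=u_*$ elsewhere gives $\langle\nu,\Gamma*(\chi_EW(u))\rangle\le0$. The same holds for the complement of $E$. The two numbers add up to $\nu(\Omega)^T\hat\Gamma(0)W(u)=0$, so both vanish. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}W(U)$. Since simple functions are dense in $L_\infty$,

$$\langle\nu,\eta-\Gamma*B\eta+\Gamma*\Pi y\rangle=0\qquad(\eta,y\in C_b).\tag{3.2}$$

As (R) fails, $M(\lambda)=[\,I-\hat\Gamma(\lambda)B,\ \hat\Gamma(\lambda)\Pi\,]$ has rank $n$ on $i\mathbb R\cup\{\infty\}$. Wiener's lemma states that an element of the convolution algebra $\mathbb C\delta_0+L_1(\mathbb R)$ is invertible if its Fourier transform has no zero on $\mathbb R\cup\{\infty\}$. Applied to $\det MM^*$, it shows that the right inverse $M^*(MM^*)^{-1}$ is the transform of a matrix over this algebra.

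Given $y_0\in C_b$, extend it by a constant to $\mathbb R$, convolve with this matrix and take real parts. We obtain bounded continuous $\eta,y$ with $\eta-\Gamma*B\eta+\Gamma*\Pi y=y_0$, the convolutions being taken over $\mathbb R$. Restricting them to $\mathbb R_+$ changes the left side by a function tending to zero. So (3.2) gives $\langle\nu,y_0\rangle=0$, and $\nu=0$.

The remaining assertions follow from Theorem 3.1 and Fubini's theorem. ■

**Example 3.3.** Consider the critical renewal equation

$$x(t)=a(t)+\int_0^t\frac{x(s)+u(s)}{(1+t-s)^2}\,ds,\qquad|u|\le1,\quad x\ge0,$$

with $a(t)\to0$ and any cost satisfying (F). Here $\hat\Gamma(0)=B=1$. Every mean $\mathfrak M$ annihilates the range of $I-K$, so this range has infinite codimension.

A convergent process has $u_\infty=0$. In (S), the equation gives $\alpha_1=0$ and the inequality gives $q=0$. Condition (R) would require both $\hat\Gamma(\lambda)=1$ and $\hat\Gamma(\lambda)=0$. Thus every convergent strong local minimum has a nontrivial multiplier of finite type, even if the state constraint stays active forever. □

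## 4 Differential equations on an infinite horizon

### 4.1 Necessary optimality conditions

We return to problem (1), for bounded states and controls and $\omega\in L_1(\mathbb R_+)$. We keep only the smoothness assumption of [20]:

**(U)** For each $R$, the maps $f,\varphi,g_j$, their $x$-derivatives and $h_1$ are bounded and uniformly continuous for $t\ge0$, $|x-x_*(t)|\le\gamma$, $u\in U_R$. The map $h_0$ is $C^1$.

Every sequence $\tau_N\to\infty$ has a subsequence along which the shifts by $\tau_N$ converge as follows:

- $g_j^*$, $G_j$ and $(t,u)\mapsto\varphi(t,x_*(t),u)$ converge locally uniformly to $\hat g_j$, $\hat G_j$ and $\hat\varphi$;
- $A$ and $\dot x_*$ converge weakly\* in $L_\infty(\mathbb R)$ to $\hat A$ and $\hat v$.

We call the result a *limit system*. It is *abnormal* if there are a bounded function $\hat p$ of locally bounded variation and measures $\hat\mu_j\ge0$ on $\mathbb R$, not all zero as distributions, such that $\sup_t\hat\mu_j([t,t+1])<\infty$ and

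$$d\hat p=-\hat A^T\hat p\,dt+\sum_j\hat G_j\,d\hat\mu_j,\qquad\hat g_j\hat\mu_j=0,\qquad\langle\hat p(t),\hat\varphi(t,u)-\hat v(t)\rangle\le0\tag{4.1}$$

for all $u\in U$ and almost all $t\in\mathbb R$.

**Theorem 4.1.** *Let $(x_*,u_*)$ be a strong local minimum of (1) satisfying (U). Then at least one of the following holds.*

*(i) There are $\lambda_0\ge0$, a vector $l_0$, an integrable function $p$ of bounded variation and finite measures $\mu_j\ge0$ on $\{t\in\mathbb R_+:g_j^*(t)=0\}$, not all zero, such that $p(0)=h_0'(x_*(0))^Tl_0$,*

$$p(t)=\int_t^\infty\big(A^Tp-\lambda_0\omega f_x(s,x_*,u_*)\big)ds-\sum_j\int_{[t,\infty)}G_j\,d\mu_j,$$

*and $u_*(t)$ maximizes $\langle p(t),\varphi(t,x_*(t),u)\rangle-\lambda_0\omega(t)f(t,x_*(t),u)$ over $U$ for almost all $t$. In particular, $p(t)\to0$.*

*(ii) Some limit system is abnormal.*

For example, (ii) is impossible if $\limsup g_j^*<0$ for all $j$ and $A(t)$ tends to a matrix without imaginary eigenvalues.

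### 4.2 The proof of the necessary conditions

Write the dynamics as

$$x(t)=e^{-t}\xi+\int_0^te^{-(t-s)}\big[x(s)+\varphi(s,x(s),u(s))\big]ds,\qquad h_0(\xi)=0.\tag{4.2}$$

By (U), conditions (A1)–(A3) and (F) hold. The proof of Theorem 3.1 provides the $1/N$-multipliers $\pi_N$ for $\theta\equiv1$.

To a finite measure $\nu$ on $\mathbb R_+$ assign $p(s)=\int_{[s,\infty)}e^{-(t-s)}d\nu(t)$. Then $p$ is integrable, $p(s)\to0$ and $d\nu=p\,ds-dp$. If some cluster point of $(\pi_N)$ has a nonzero part of finite type, then (2.1), (2.2) and (2.4) for this part are exactly (i).

Otherwise $\lambda_{0,N}\to0$, $l_N\to0$, and $\nu_N,\mu_{j,N}\to0$ against continuous functions vanishing at infinity. The corresponding $p_N$ are bounded in variation and tend to zero as distributions, hence locally in $L_1$. We derive (ii) in three steps.

*Step 1: mass and error.* Put $m_N=|\nu_N|+\sum_j\mu_{j,N}$, so that $\|m_N\|\to1$. Let $(u_i)$ be dense in $U$. Choose $c_i>0$ with $\sum_ic_i\|\varphi(\cdot,x_*,u_i)-\dot x_*\|<\infty$, and define the measures

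$$E_N=\Big|\nu_N-(I+A^T)p_N\,ds+\sum_jG_j\mu_{j,N}\Big|+\sum_j|g_j^*|\mu_{j,N}+\sum_ic_i\langle p_N,\varphi(s,x_*,u_i)-\dot x_*\rangle^+ds .$$

Test $\mathcal L_{\pi_N}\ge-1/N$ with $\eta$ alone, with the zero direction, and with $v=(\chi_E,u_i)$ alone. Together with $\lambda_{0,N}\to0$ and dominated convergence in $i$, this gives $\|E_N\|\to0$.

There is a constant $C$ with

$$|\nu_N|\le E_N+C|p_N|\,ds+C\sum_j\mu_{j,N}.\tag{4.3}$$

So $m_N([0,L])\to0$ for every $L$. Choose $L_N\to\infty$ with $m_N([0,L_N])\to0$, and add the restriction of $m_N$ to $[0,L_N]$ to $E_N$. We still have $\|E_N\|\to0$.

*Step 2: choice of the shifts.* Take $\varepsilon=\varepsilon_N\to0$ with $\varepsilon>0$ and $\|E_N\|\le\varepsilon^3$. For integers $i,i'\ge0$ let

$$m(i)=m_N([i,i+1)),\qquad E(i)=E_N([i,i+1)),$$

$$S_1(i')=\max_ie^{-\varepsilon|i-i'|}m(i),\qquad S_2(i')=\sum_ie^{-\varepsilon|i-i'|}E(i).$$

For large $N$ we have $\sum S_1\ge\frac12$ and $\sum S_2\le3\varepsilon^2<\varepsilon/2$. Thus $S_2(i')<\varepsilon S_1(i')$ for some $i'$. Let $\tau_N$ attain the maximum in $S_1(i')$. Then $m(\tau_N)>0$, and the triangle inequality gives

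$$m(i)\le e^{\varepsilon|i-\tau_N|}m(\tau_N),\qquad E(i)\le\varepsilon e^{\varepsilon|i-\tau_N|}m(\tau_N)\quad\text{for all }i.\tag{4.4}$$

The second inequality at $i=\tau_N$ implies $\tau_N+1>L_N$. Hence $\tau_N\to\infty$.

*Step 3: the limit.* Shift $p_N$ and all these measures by $\tau_N$, divide by $m(\tau_N)$, and keep the notation. By (4.4), $E_N\to0$ on bounded intervals, $\limsup m_N([i,i+1))\le1$ for every integer $i$, and $|p_N(t)|\le Ce^{\varepsilon_N|t|}$. Moreover, $m_N([0,1))=1$.

Pass to a subsequence defining a limit system. By compactness and Helly's selection theorem, we may assume that $\mu_{j,N}\to\hat\mu_j$ vaguely and $p_N\to\hat p$ locally in $L_1$. The limits have the required bounds, and $E_N\to0$ gives (4.1). If $\hat p$ and all $\hat\mu_j$ were zero, (4.3) would give $m_N([0,1))\to0$, a contradiction. ■

**Example 4.2.** For autonomous $\varphi,g_j$ and a convergent process, Theorem 3.2 applies to (4.2). With $A_\infty=\varphi_x(x_\infty,u_\infty)$, the relations in (S) and (R) become

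$$A_\infty^Tq=\sum_j\alpha_jg_{j,x}(x_\infty),\qquad q^T\varphi(x_\infty,u)\le0\quad(u\in U),$$

and

$$q^TA_\infty=\lambda q^T,\qquad q^T\varphi(x_\infty,u)=0\quad(u\in U).$$

The latter is a Hautus test on the imaginary axis. For $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$, $x_1\ge0$, both systems have only the zero solution. So (i) holds for every convergent minimum, with any integrable weight. Here (2) fails, the linearization is not hyperbolic, and the state constraint has order two. □

### 4.3 The place of the known maximum principle

The multipliers depend on which integral form of a differential equation is used. Under (2) and (3), the appropriate form is the plain one rather than (4.2).

**Corollary 4.3** (Tauchnitz). *Let $(x_*,u_*)$ be a strong local minimum of (1) satisfying (U), (2) and (3). Let $h_1,g_j$ and their $x$-derivatives extend continuously to $t=\infty$. Then there are nontrivial $(\lambda_0,l_0,l_1,p,\mu_j)$, with $\lambda_0\ge0$ and finite $\mu_j\ge0$ on $\{t\in[0,\infty]:g_j^*(t)=0\}$, satisfying the initial and maximum conditions of Theorem 4.1(i) and*

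$$p(t)=-h_{1,x}(\infty,x_*(\infty))^Tl_1+\int_t^\infty(A^Tp-\lambda_0\omega f_x)\,ds-\sum_j\int_{[t,\infty]}G_j\,d\mu_j .$$

**Proof.** Take $a=0$, $D=I$, the kernel $\varphi(s,x,u)$, $\psi=\varphi$, $\theta=0$ and $h(\xi,z)=(h_0(\xi),h_1(\infty,\xi+z))$. Conditions (A1) and (A3) are immediate.

For (A2), use (3) with $\delta=1$ and $y=y'+\varepsilon e$, where $e$ is a coordinate vector. As $\varepsilon\to0$, Fatou's lemma gives

$$\int_T^\infty|(\varphi_x(t,y',u_*)-A)e|\,dt\le1$$

for all Lipschitz $y'$ in a smaller closed tube. Mollifying $y'-x_*$ and using Fatou's lemma again extends this to measurable $y'$. Choosing measurable maximizers shows that $\varphi_x(t,\cdot,u_*(t))$ has an integrable majorant on that tube. Dominated convergence now gives (A2).

Apply Theorem 2.1 and set

$$p(t)=\nu(\beta\mathbb R_+\setminus[0,t))-h_{1,x}(\infty,x_*(\infty))^Tl_1 .$$

Then $H=\langle p,\varphi\rangle-\lambda_0\omega f$, and (2.2) is the initial condition. By (2), the right side of (2.3) vanishes, so $\nu=-\sum_jG_j(\infty)\mu_j$ on $\Omega$. Put $\mu_j(\{\infty\})=\mu_j(\Omega)$. Then (2.1) is the stated equation. If the resulting multipliers all vanished, $\nu$ would vanish on $\mathbb R_+$ and on $\Omega$, contrary to Theorem 2.1. ■

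The finite horizon Volterra problem of [20, Chapter 5], posed on $[0,t_1]$, is also a case of (1.1)–(1.4). Replace $t$ by $\min\{t,t_1\}$ in $\varphi$ and $g_j$, take $\psi=\varphi(t_1,\cdot)$, and put $\Phi=0$ for $s>t_1$.

## Appendix A. Needle variations on the half-line

We use Lyapunov's convexity theorem in the following form (see [11]). If $Y$ is an integrable vector function on a measurable set $S\subseteq\mathbb R$ and $\sigma:S\to[0,1]$ is measurable, then some measurable $E\subseteq S$ satisfies $\int_EY=\int_S\sigma Y$.

**Lemma A.1.** *Let the vector functions $Y(t,\cdot)$, $t\ge0$, form a relatively compact subset of every $L_1[0,T]$. For measurable $\sigma:\mathbb R_+\to[0,1]$ and $\delta>0$ there is a measurable $E\subseteq\{\sigma>0\}$ with*

$$\sum_{i\ge0}\Big|\int_i^{i+1}(\chi_E-\sigma)(s)Y(t,s)\,ds\Big|\le\delta\quad\text{for all }t.$$

**Proof.** On $[i,i+1)$ choose a finite $2^{-i-1}\delta$-net of the family in $L_1$. Apply Lyapunov's theorem on $[i,i+1)\cap\{\sigma>0\}$ to all members of the net at once. Since $|\chi_E-\sigma|\le1$, the union of the resulting sets has the required property. ■

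**Lemma A.2.** *Assume (A1) and (A2), and fix $\mathcal V(\theta,R)$.*

*(a) The set $\{K(\chi_{[0,T]}\eta):\eta\in L_\infty,\ \|\eta\|\le1\}$ is relatively compact in $C_b$.*

*(b) The closure $\mathcal B_i$ in $C_b$ of $\{\mathbf b(\chi_{[i,i+1)}\sigma,w):(\sigma,w)\in\mathcal V(\theta,R)\}$ is compact and convex.*

*(c) The set $\mathcal B$ of pointwise sums $\sum_i\mathbf b_i$ with $\mathbf b_i\in\mathcal B_i$ is convex. The functions $\mathbf b(v)$, $v\in\mathcal V(\theta,R)$, form a uniformly dense subset of it.*

**Proof.** Let $\Phi^{t_1},\dots,\Phi^{t_p}$ be a $\delta$-net of $\{\Phi^t\}$ in $L_1([0,T],Z_R)$, with $T=i+1$ in (b). For every $t$ there is then a $t_q$ such that $|y(t)-y(t_q)|\le2\delta$ for all functions $y$ in the set considered. The vectors $(y(t_1),\dots,y(t_p))$ form a bounded set in a finite-dimensional space. Hence the sets in (a) and (b) are totally bounded.

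For convexity, take two pairs $(\sigma,w)$, $(\sigma',w')$ and $\alpha\in[0,1]$. Apply Lemma A.1 with the constant density $\alpha$ to

$$Y(t,s)=\sigma(s)\Delta\Phi(t,s,w(s))-\sigma'(s)\Delta\Phi(t,s,w'(s)).$$

Using the first pair on $E$ and the second elsewhere approximates the convex combination within $\delta$.

The sums in (c) converge absolutely, because

$$|\mathbf b_i(t)|\le\int_i^{i+1}\theta(s)d_R(t,s)\,ds.\tag{A.1}$$

To prove density, approximate $\mathbf b_i$ within $2^{-i-1}\delta$ by a pair on $[i,i+1)$ and concatenate these pairs. ■

## Appendix B. The extremal problem

Throughout, (A1)–(A3) hold, $\theta$ is a variation density, and directions are taken with $v\in\mathcal V(\theta,R)$.

**Lemma B.1.** *If there is no $c$-multiplier, the linearization is $(c,\delta)$-covering for every $\delta>0$.*

**Proof.** Allow any $\mathbf b\in\mathcal B$ in place of $\mathbf b(v)$. Then $\Lambda=(\Lambda_J,\Lambda_h,\Lambda_\varphi,\Lambda_1,\dots,\Lambda_k)$ is an affine function of $(\zeta,\eta,\mathbf b)$ on a convex set.

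Fix $T\in\mathbb N$. Restrict the functions in the range of $\Lambda$ to $[0,T]$. Add arbitrary nonnegative numbers to $\Lambda_J$ and arbitrary nonnegative continuous functions to the $\Lambda_j$. This gives a convex set $Q_T$ in a product of Euclidean spaces and spaces $C[0,T]$.

Let $\|y\|,|y'|\le c$, and suppose that $Y=(-c,y',y,-c,\dots,-c)$ is not in the closure of $Q_T$. Separation gives a normalized $\pi$, with measures on $[0,T]$, such that

$$\inf_{Q_T}\pi>\pi(Y)\ge-c.$$

The added cone forces $\lambda_0\ge0$ and $\mu_j\ge0$. So $\pi$ is a $c$-multiplier, which is excluded. Consequently some $(\zeta_T,\eta_T,\mathbf b_T)$ satisfies (2.6) on $[0,T]$ with $\delta=1/T$.

By Lemma A.2 and a diagonal argument, we may pass to a subsequence along which $\zeta_T\to\zeta$, each summand of $\mathbf b_T$ converges in $\mathcal B_i$, and $K\eta_T$ converges locally uniformly. The $\varphi$-part of the $i$-th summand vanishes on $[0,i]$. Its other parts are constant and have the summable bound (A.1) at $t=0$. Hence $\mathbf b_T$ converges locally uniformly to some $\mathbf b\in\mathcal B$.

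On $[0,T]$ we have $|\eta_T-y-D\zeta_T-K\eta_T-b_T|\le1/T$. So $\eta_T$ converges locally uniformly to a continuous $\eta$ with $\|\eta\|\le1$. Dominated convergence gives $\mathbf K\eta_T\to\mathbf K\eta$ pointwise. Thus $(\zeta,\eta,\mathbf b)$ satisfies (2.6) on $\mathbb R_+$ with $\delta=0$. Lemma A.2(c) completes the proof. ■

**Lemma B.2.** *If the linearization is $(c,c/4)$-covering, there are admissible processes with $J(x,u)<J_*:=J(x_*,u_*)$ for which $|\xi-\xi_*|+\|x-x_*\|$ is arbitrarily small.*

**Proof.** Put

$$M=\sup_t\int_0^\infty\theta\,d_R(t,s)\,ds,\qquad[E]=\sup_t\int_Ed_R(t,s)\,ds,\qquad\mathbf I(x,u)=\int_0^\infty\Phi(\cdot,s,x,u)\,ds .$$

Let $0<r\le\min\{1,\gamma\}$ with $\varpi(r)\le1$. Call $(\xi,x,u,E)$ *$r$-near* if $x\in C_b$, $u$ is a control with $|u|\le R$ and $u=u_*$ outside $E$, and

$$|\xi-\xi_*|\le r,\qquad\|x-x_*\|\le r,\qquad[E]\le r.$$

For such a tuple, $\mathbf I(x,u)$ belongs to $C_b$ and is within $O(r)$ of $\mathbf I(x_*,u_*)$. Let $\mathcal F$ be the left side of (1.2) minus its right side. For $0<\varepsilon\le c$ define the *defect*

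$$e=\max\Big\{\|\mathcal F\|,\ |h(\xi,z)|,\ J(x,u)-J_*+\varepsilon,\ \sup_{t,j}g_j(t,x(t))\Big\}.$$

*One step.* Suppose that $0<e\le c$, and put $\alpha=e/c$. Choose a direction $(\zeta,\eta,(\sigma,w))$ satisfying (2.6) with $\delta=c/4$, $y=-\mathcal F/\alpha$ and $y'=-h(\xi,z)/\alpha$.

Apply Lemma A.1 to $Y(t,s)=(\Delta\Phi(t,s,w(s)),d_R(t,s))$, with density $\alpha\sigma\chi_{\mathbb R_+\setminus E}$ and tolerance $\alpha r$. This family is a Lipschitz image of $\{\Phi^t\}$, so the lemma applies. We obtain a set $E'$, disjoint from $E$, with

$$[E']\le\alpha(M+1),\qquad\Big\|\int_{E'}\Delta\Phi(\cdot,s,w)\,ds-\alpha\mathbf b(\sigma,w)\Big\|\le2\alpha r.\tag{B.1}$$

The second bound also uses $[E]\le r$. Put $\xi'=\xi+\alpha\zeta$ and $x'=x+\alpha\eta$. Let $u'=w$ on $E'$ and $u'=u$ elsewhere. Suppose that $(\xi',x',u',E\cup E')$ is again $r$-near.

The mean value theorem gives

$$\|\mathbf I(x',u)-\mathbf I(x,u)-\alpha\mathbf K\eta\|\le\alpha(\varpi(r)+r),$$

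$$\Big\|\mathbf I(x',u')-\mathbf I(x',u)-\int_{E'}\Delta\Phi(\cdot,s,w)\,ds\Big\|\le r[E'].$$

Together with (B.1), this yields

$$\|\mathbf I(x',u')-\mathbf I(x,u)-\alpha(\mathbf K\eta+\mathbf b(\sigma,w))\|\le\alpha\big(\varpi(r)+(M+4)r\big).$$

Write $o(1)$ for quantities that tend to zero with $r$, uniformly in $\varepsilon$ and in all choices above. Since $h$ is $C^1$, the new values of $\mathcal F,h,J$ are

$$\mathcal F+\alpha\Lambda_\varphi,\qquad h+\alpha\Lambda_h,\qquad J+\alpha\Lambda_J,$$

up to errors $\alpha\,o(1)$. By (A3) and $|g_j(t,x)-g_j^*|=O(r)$,

$$g_j(t,x')=(1-\alpha)g_j(t,x)+\alpha\Lambda_j+\alpha\,o(1)\le e-\tfrac34\alpha c+\alpha\,o(1).$$

Because $\alpha c=e$, the new defect is at most $e/4+e\,o(1)$. For all sufficiently small $r$ it is at most $e/2$. Fix such an $r$.

*Iteration.* Choose $\varepsilon>0$ with $2(M+1)\varepsilon\le cr$. Start at $(\xi_*,x_*,u_*,\emptyset)$, whose defect is $\varepsilon$, and repeat the step until the defect is zero, or indefinitely. Inductively, $\alpha_i\le2^{-i}\varepsilon/c$. Hence $(M+1)\sum_i\alpha_i\le r$, and all iterates are $r$-near.

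The $\xi_i$ converge, and the $x_i$ converge uniformly. The sets $E_i'$ are disjoint, so the $u_i$ converge pointwise to a control $u$ with $|u|\le R$. For the limit $(\xi,x,u)$,

$$\|\mathbf I(x,u)-\mathbf I(x_i,u_i)\|\le C\|x-x_i\|+\sum_{i'\ge i}[E'_{i'}]\to0 .$$

The limit therefore has defect zero. It is admissible, satisfies $J\le J_*-\varepsilon$, and has $|\xi-\xi_*|,\|x-x_*\|\le r$. ■
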